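# The Linearization of Belief Propagation to Any Order, at Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy Belief Propagation (BP) on a pairwise Markov Random Field (MRF) is often replaced by a sparse linear equation system. So far, this replacement has been justified only in the limit where all priors and potentials become uniform. We remove the limit. Suppose that BP converges, at rate $\lambda$, to a linearly stable fixed point on a graph of maximum degree $\Delta$. Then a *single linear system*, with local coefficients and $O((\Delta-1)^{p/2})$ unknowns per node, gives all beliefs within $\lambda^p$. It therefore gives BP's label at every node whose margin exceeds $2\lambda^p$. The priors are arbitrary and may be hard labels. We also prove a matching lower bound: accuracy of order $p$ requires $\Omega((\Delta-1)^{p/2})$ unknowns per node, already for two classes. No bounded number of unknowns per node recovers even the labels on all graphs, however weak the priors and potentials are.

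## 1 Introduction

Belief Propagation estimates the marginals of a graphical model by exchanging messages along its edges (Pearl 1988). On graphs with cycles, its output is a fixed point of nonlinear equations. Sufficient conditions for reaching this fixed point are well understood (Ihler, Fisher, and Willsky 2005; Mooij and Kappen 2007), but they do not give it in closed form.

**Node classification.** In semi-supervised learning, a few nodes have known classes, and every other node receives the class with the largest belief. The priors of the known nodes are far from uniform, and the potentials have a fixed strength. A useful approximation guarantee has to allow for both.

**Linearized message passing.** Linear systems that imitate BP were derived for two classes (Koutra et al. 2011), for several classes (Gatterbauer et al. 2015), and for heterogeneous networks (Eswaran et al. 2017). The work closest to ours is (Gatterbauer 2017), which covers all pairwise MRFs. Its Theorem 4 asserts that a system with one unknown per node and class gives BP's labels as priors and potentials tend to uniform. That theorem has no error bound. It also needs an assumption on margins: in Example 16, the two methods give opposite labels all the way to the limit.

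Other work differentiates BP at a fixed point that is already known (Welling and Teh 2003; Watanabe and Fukumizu 2011; Krzakala et al. 2013). Baranwal (2026) analyzes the classification error of an additive rule and notes that this rule differs from BP. To our knowledge, it was not known how accurate a linear system of a given size can be.

**Contributions.** We answer this question up to a constant factor in the size (see Fig. 1).

1. One local linear system approximates any stable run of BP to any order $p$, with $O((\Delta-1)^{p/2})$ unknowns per node (Theorem 5).
2. This size is optimal, and the labels alone already need a size exponential in $p$ (Theorem 8 and Corollary 9).
3. For potentials within $\epsilon$ of uniform, the guarantee holds for all graphs and priors when $(\Delta-1)\epsilon<1$. The constant 1 cannot be increased (Proposition 10).

We also give a system of the original size with an explicit third-order error bound for arbitrary priors (Proposition 7).

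| | Gatterbauer (2017) | Proposition 7, $r=0$ | Theorem 5 |
|---|---|---|---|
| priors | tend to uniform | arbitrary | arbitrary |
| potentials | tend to uniform | $\lambda=(\Delta-1)\epsilon<1$ | any with stable BP |
| error bound | none | $4\lambda^3/(1-\lambda)$ in log-odds | $\lambda^p$, for any $p$ |
| unknowns per node | $k$ | $k$ | $O((\Delta-1)^{p/2})$, optimal |

Figure 1: Guarantees for linear systems that replace BP, with at most $k$ classes per node.

**Origin of the techniques.** Turning a formula into a sum over paths is due to Valiant (1979). That Newton's method keeps one branch of a tree recursion linear and treats the other branches at lower precision is familiar from (Esparza, Kiefer, and Luttenberger 2010; Pivoteau, Salvy, and Soria 2012). Our lower bounds count how often a variable occurs, in the tradition of Nechiporuk (1966), and the bound for labels uses a theorem of Forster (2002). What is new here is a schedule of Newton steps that attains the exponent $p/2$ with no further loss, and the MRFs that force this exponent.

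## 2 BP for pairwise MRFs

All graphs are finite and have maximum degree at most $\Delta$, where $\Delta\ge3$. We write $d:=\Delta-1$. Node $s$ has $k_s\le k$ classes, and we regard these numbers as part of the graph. The prior $\mathbf x_s$ is any probability vector, with zeros allowed. Each edge has a positive potential $\boldsymbol\psi_{st}=\boldsymbol\psi_{ts}^{\mathsf T}$. Messages and beliefs are updated by

$$m_{st}(i)\leftarrow\frac1{Z_{st}}\sum_j\psi_{st}(j,i)\,x_s(j)\prod_{u\in N(s)\setminus t}m_{us}(j),\tag{1}$$

$$y_s(j)\leftarrow\frac1{Z_s}\,x_s(j)\prod_{u\in N(s)}m_{us}(j).\tag{2}$$

The normalizers give each message mean 1 and each belief sum 1.

Let $F$ be the parallel update in Eq. (1), and let $\mathbf m^{(r)}:=F^r(\mathbf 1)$. If these iterates converge, we write $\mathbf m^*$ for the limit, $\mathbf y^{\rm BP}$ for its beliefs, and $\mathbf J$ for the Jacobian of $F$ at $\mathbf m^*$. The *margin* of node $s$ is the difference between the two largest entries of $\mathbf y_s^{\rm BP}$. We use $\|\cdot\|$ for the maximum norm and its operator norm, and $\operatorname{osc}(\mathbf v):=\max_iv(i)-\min_iv(i)$.

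**Definition 1** (Weak potentials). *An MRF is "$\epsilon$-weak" if all entries of its edge potentials lie in $[1-\epsilon,1+\epsilon]$. Its priors are unrestricted.*

**Definition 2** (Stability). *Let $K\ge1$ and $0<\lambda<1$. An MRF is "$(K,\lambda)$-stable" if all entries of its edge potentials lie in $[(1+K\lambda)^{-1},1+K\lambda]$, BP converges, and for all $r\ge0$,*
$$\|\mathbf m^{(r)}-\mathbf m^*\|\le K\lambda^r\qquad\text{and}\qquad\|\mathbf J^r\|\le K\lambda^r.$$

The next lemma shows that this covers both weak and strong potentials. Its first part is a version of the known contraction bounds (Ihler, Fisher, and Willsky 2005; Mooij and Kappen 2007).

**Lemma 3** (Stable MRFs). *(i) If $d\epsilon<1$, then every $\epsilon$-weak MRF is $(18,d\epsilon)$-stable. (ii) If BP converges and the spectral radius satisfies $\rho(\mathbf J)<\lambda<1$, then the MRF is $(K,\lambda)$-stable for some $K$.*

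## 3 Linearizing BP to any order

We first restrict what the coefficients of a linear system may depend on, since otherwise they could contain the answer. The *data of $s$* are the entries of $\mathbf x_s$ and of the potentials on the edges at $s$.

**Definition 4** (Local linear system). *A "linear system" for a graph is a square system*
$$\mathbf z=\mathbf b+\mathbf M\mathbf z\tag{3}$$
*whose coefficients are fixed functions of the priors and potentials. For each node $s$ and class $i$, one unknown is designated as the output $y_s^{\rm Lin}(i)$. The system is "local of width $D$" if each unknown, together with its equation, is owned by a node, such that:*

1. *each node owns at most $D$ unknowns, including its outputs;*
2. *an equation owned by $s$ involves only unknowns owned by $s$ or its neighbors;*
3. *the coefficients of that equation are continuous functions of the data of $s$.*

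The *error* of a system is $\|\mathbf y^{\rm Lin}-\mathbf y^{\rm BP}\|$. Any claim about its error or labels includes the requirement that $\mathbf I-\mathbf M$ is nonsingular. The node-wise equations of (Gatterbauer 2017, Eq. 20) are local of width $k$.

Our main result is the following.

**Theorem 5** (Linearizing BP to any order). *Fix $k,\Delta,K$ and $\lambda_0\in(0,1)$. There is a constant $C$ with the following property. For every graph and every integer $p\ge2$, there is a local linear system of width at most $Cd^{p/2}$, with polynomial coefficients and nilpotent $\mathbf M$, such that*
$$\|\mathbf y^{\rm Lin}-\mathbf y^{\rm BP}\|\le\lambda^p\tag{4}$$
*for every $(K,\lambda)$-stable MRF on that graph with $\lambda\le\lambda_0$. In particular,*
$$\arg\max_iy_s^{\rm Lin}(i)=\arg\max_iy_s^{\rm BP}(i)$$
*at every node $s$ whose margin exceeds $2\lambda^p$.*

The constant does not depend on the number of nodes, and the system is chosen before the priors and potentials are known. For a fixed stable MRF without ties, some finite $p$ gives all of BP's labels.

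The construction repeatedly replaces the BP update by a tangent. Since the error of a tangent is quadratic, its point of contact is needed only to half the final order. That point is itself computed inside the linear system, at a cost of a factor $d$ per order. This accounts for the exponent $p/2$. Appendix B has the proof.

We also obtain a valid form of the earlier limit statement. It needs no assumption on margins or on the strength of the priors.

**Corollary 6** (Weak limit). *On a fixed graph, let the potentials be $\mathbf 1\mathbf 1^{\mathsf T}+\epsilon\hat{\boldsymbol\psi}_{st}$ and let the priors be affine in $\epsilon$. There is a local linear system such that, for all sufficiently small $\epsilon>0$ and all nodes $s$, every class that maximizes $\mathbf y_s^{\rm Lin}$ also maximizes $\mathbf y_s^{\rm BP}$.*

### Keeping the original size

For weak potentials, we can keep $k_{\rm tot}:=\sum_sk_s$ unknowns if the coefficients may use data from further away. Let $\phi_{st}(\boldsymbol\eta)$ be the vector with entries
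$$\ln\sum_j\psi_{st}(j,i)\,x_s(j)\exp(\eta(j)),$$
shifted to have mean zero. Let $\mathbf c_{st}+\mathbf A_{st}\boldsymbol\eta$ be its tangent at $\bar{\boldsymbol\eta}_{st}:=\sum_{u\in N(s)\setminus t}\ln\mathbf m_{us}^{(r)}$. For $r=0$ this point is $\mathbf 0$, and no round of BP is needed. Let $\mathbf v_s^*:=\sum_{u\in N(s)}\ln\mathbf m^*_{us}$, so that $y_s^{\rm BP}(i)\propto x_s(i)\exp(v_s^*(i))$.

**Proposition 7** ($k_{\rm tot}$ unknowns). *For an $\epsilon$-weak MRF with $\lambda:=d\epsilon<1$ and any $r\ge0$, the system*
$$\mathbf v_s=\sum_{u\in N(s)}(\mathbf I-\mathbf A_{us}\mathbf A_{su})^{-1}\big(\mathbf c_{us}-\mathbf A_{us}\mathbf c_{su}+\mathbf A_{us}\mathbf v_u-\mathbf A_{us}\mathbf A_{su}\mathbf v_s\big)\tag{5}$$
*has a unique solution, and $\operatorname{osc}(\mathbf v_s-\mathbf v_s^*)\le4\lambda^{2r+3}/(1-\lambda)$ for all $s$.*

Equation (5) is one Newton step, followed by the elimination of messages used in (Watanabe and Fukumizu 2011; Gatterbauer et al. 2015).

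### Iterative updates and computational complexity

Since $\mathbf M$ in Theorem 5 is nilpotent, the closed form $\mathbf z=(\mathbf I-\mathbf M)^{-1}\mathbf b$ always exists. The updates $\mathbf z\leftarrow\mathbf b+\mathbf M\mathbf z$ reach it in finitely many steps from any start, so the potentials never have to be weakened. Each equation has a bounded number of terms. Substitution therefore solves the system on $n$ nodes in $O(nd^{p/2})$ arithmetic operations.

Our constant $C$ is large, and we claim no speed-up over BP, which needs only $O(p)$ rounds. The next section shows that the exponential growth is unavoidable.

## 4 Optimality

**Questions.** We ask (1) whether a smaller system could do as well, and (2) whether the condition $d\epsilon<1$ can be relaxed.

The lower bounds allow more than local systems. We call a linear system *read-$D$* if each prior $\mathbf x_s$ affects at most $D$ of its equations. Its total size, its sparsity pattern, and its dependence on the potentials are unrestricted. A local system of width $D$ is read-$D$.

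**Theorem 8** (Lower bounds). *Let $\ell\ge1$. For each of the following statements, there is a graph on which it holds for every read-$D$ system. Errors and labels refer to the $\epsilon$-weak MRFs on that graph for which BP converges.*

*(a) (Two classes.) If the error is $O(\epsilon^{2\ell+1})$ as $\epsilon\to0$, then $D\ge d^\ell/2$.*

*(b) (At most four classes, any fixed $0<\epsilon<1$.) If the error is at most $\epsilon^{2\ell+3}/4$, then $D\ge3d^\ell/8$.*

*(c) (At most four classes, any fixed $0<\epsilon<1$.) If the labels agree with BP at all nodes of margin at least $\epsilon^{8\ell+9}$, then $D\ge d^\ell/8$.*

**Corollary 9** (Optimal width). *Fix $k\ge2$ and $\Delta\ge3$. Let $D(p)$ be the least width for which every graph has a local system with error $O(\epsilon^p)$ on $\epsilon$-weak MRFs, as $\epsilon\to0$. Then*
$$D(p)=\Theta\big((\Delta-1)^{p/2}\big).$$

*Proof.* For the upper bound, apply Lemma 3(i) and Theorem 5 with $K=18$ and $\lambda_0=1/2$. For the lower bound, apply Theorem 8(a) with $\ell=\lfloor(p-1)/2\rfloor$. □

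Now fix $k\ge4$ and $\epsilon<1/d$. By Theorems 5 and 8(b), the width needed for error $\delta$ is $\Omega(\delta^{-\gamma_-})$ and $O(\delta^{-\gamma_+})$, where
$$\gamma_-=\frac{\ln d}{2\ln(1/\epsilon)},\qquad\gamma_+=\frac{\ln d}{2\ln(1/(d\epsilon))}.$$
Beyond the threshold, no width suffices.

**Proposition 10** (Threshold). *Let $1/d<\epsilon<1$. There are a graph and a constant $\delta_0>0$ such that no local linear system has error below $\delta_0$ on all $\epsilon$-weak MRFs on that graph for which BP converges.*

## 5 Conclusions

One local linear system can replace any stable run of BP, at fixed potentials and with arbitrary priors. Accuracy of order $p$ costs $\Theta((\Delta-1)^{p/2})$ unknowns per node. Two gaps remain. For labels alone, we place the exponent only between $p/8$ and $p/2$. At fixed $\epsilon$, the exponents $\gamma_-$ and $\gamma_+$ differ, although their ratio tends to 1 as $\epsilon\to0$.

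## A Nomenclature

| Symbol | Meaning |
|---|---|
| $e$ | an *item at $s$*: a directed edge $(s,t)$, or the node $s$ itself |
| $\mathrm{In}(e)$ | the directed edges $(u,s)$ whose messages enter the update of $e$ |
| $G_e(\mathbf m)$ | right side of Eq. (1) or (2) without the normalizer |
| $Z_e(\mathbf m)$ | the normalizer: the mean (edge) or sum (node) of $G_e(\mathbf m)$ |
| $F_e$ | $G_e/Z_e$ |
| $w_e^*$ | $1/Z_e(\mathbf m^*)$ |
| $c=(\bar{\mathbf m},\bar{\mathbf w})$ | a *center*: an approximation of $(\mathbf m^*,\mathbf w^*)$ |
| $\operatorname{err}(c)$ | $\max(\lVert\bar{\mathbf m}-\mathbf m^*\rVert,\lVert\bar{\mathbf w}-\mathbf w^*\rVert)$ |

Figure 2: Notation for the proofs.

## B Derivation of the linearization

### Lemma 3: Contraction

We use the following theorem of Birkhoff (1957). Let $\mathbf P$ be a positive matrix whose cross ratios $P(i,j)P(i',j')/(P(i,j')P(i',j))$ are all at most $\Theta$. Then for positive vectors $\mathbf u,\mathbf v$,
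$$\operatorname{osc}(\ln\mathbf{Pu}-\ln\mathbf{Pv})\le\frac{\sqrt\Theta-1}{\sqrt\Theta+1}\operatorname{osc}(\ln\mathbf u-\ln\mathbf v).$$
For an $\epsilon$-weak MRF, apply it to $\boldsymbol\psi_{st}^{\mathsf T}$ restricted to the support of $\mathbf x_s$, with $\sqrt\Theta=\frac{1+\epsilon}{1-\epsilon}$. This gives
$$\operatorname{osc}\big(\phi_{st}(\boldsymbol\eta)-\phi_{st}(\boldsymbol\eta')\big)\le\epsilon\operatorname{osc}(\boldsymbol\eta-\boldsymbol\eta').\tag{6}$$

*Proof of Lemma 3.* (i) Put $\lambda=d\epsilon$. Since $\epsilon<1/2$, we have $1-\epsilon\ge(1+2\epsilon)^{-1}$, which gives the condition on the potentials.

By Eq. (6), $F$ is a $\lambda$-contraction for the distance $\max_e\operatorname{osc}(\ln\mathbf m_e-\ln\mathbf m'_e)$. This distance is a complete metric on positive messages of mean 1, so BP converges. The entries of an updated message have mean 1 and ratios at most 3, and hence lie in $[1/3,3]$. The log-ratio of two messages of mean 1 has a nonnegative and a nonpositive entry. Therefore, two such messages at distance $h$ differ by at most $3h$ in norm.

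The distance from $\mathbf 1$ to $\mathbf m^*$ is at most $\ln3$, so $\|\mathbf m^{(r)}-\mathbf m^*\|\le(3\ln3)\lambda^r$. The distance from $\mathbf m^*+\mathbf v$ to $\mathbf m^*$ is at most $6\|\mathbf v\|+o(\|\mathbf v\|)$. Applying $F^r$ and letting $\mathbf v\to\mathbf 0$ gives $\|\mathbf J^r\|\le18\lambda^r$.

(ii) Choose a norm in which $\mathbf J$ has operator norm below $\lambda$. Near $\mathbf m^*$, each update multiplies the distance to $\mathbf m^*$ in this norm by at most $\lambda$. A sufficiently large $K$ covers the change of norm, the finitely many earlier rounds, and the entries of the potentials. □

### Tangents without division

Until the end of the proof of Theorem 5, the MRF is $(K,\lambda)$-stable with $\lambda\le\lambda_0$. The word "bounded" and the symbol $O(\cdot)$ refer to constants that depend only on $k,\Delta,K,\lambda_0$.

Each prior is a probability vector, and $|\ln\psi_{st}(j,i)|\le K\lambda$. So if all entries of $\ln\mathbf m$ lie in $[-h,h]$, then
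$$\|\ln G_e(\mathbf m)\|\le K\lambda+dh\ \text{ for edges},\qquad|\ln Z_e(\mathbf m)|\le K\lambda+\Delta h\ \text{ for all items}.\tag{7}$$
For $\mathbf m^{(r)}$ and $\mathbf m^*$ we may take $h=2K\lambda$. In particular, $\mathbf m^*$ and $\mathbf w^*$ are bounded.

We replace division by Newton's step for a reciprocal. Define the polynomial
$$H_e(\mathbf m,w):=w\big(2-wZ_e(\mathbf m)\big)G_e(\mathbf m).$$
For a center $c=(\bar{\mathbf m},\bar{\mathbf w})$, define
$$T_e^c(\mathbf m):=H_e(\bar{\mathbf m},\bar w_e)+\partial_{\mathbf m}H_e(\bar{\mathbf m},\bar w_e)(\mathbf m-\bar{\mathbf m}),\qquad W_e^c(\mathbf m):=\bar w_e\big(2-\bar w_eZ_e(\mathbf m)\big).$$
We write $T^c$ for the $T^c_e$ stacked over all directed edges, and $W^c$ for the $W_e^c$ stacked over all items.

**Lemma 11** (Tangents). *There is a constant $L\ge1$, depending only on $k,\Delta,K$, such that $\|\partial F_e(\mathbf m^*)\|\le L$ and, whenever $a:=\operatorname{err}(c)\le1$ and $\delta:=\|\mathbf m-\mathbf m^*\|\le1$,*
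$$\|T_e^c(\mathbf m)-F_e(\mathbf m^*)-\partial F_e(\mathbf m^*)(\mathbf m-\mathbf m^*)\|\le L(a^2+a\delta),\tag{8}$$
$$|W_e^c(\mathbf m)-w_e^*|\le L(a^2+\delta).\tag{9}$$

*Proof.* The polynomials $G_e,Z_e,H_e$ have bounded degree, bounded coefficients, and a bounded number of variables. Since $w_e^*$ is bounded, so is $\partial F_e(\mathbf m^*)$.

We have $F_e-H_e=(1-wZ_e)^2F_e$. Hence $H_e$ and $F_e$ have the same value and the same first derivatives at $(\mathbf m^*,w_e^*)$. In particular, $\partial_wH_e=0$ there. Taylor's theorem gives
$$H_e(\bar{\mathbf m},\bar w_e)=F_e(\mathbf m^*)+\partial F_e(\mathbf m^*)(\bar{\mathbf m}-\mathbf m^*)+O(a^2),$$
$$\partial_{\mathbf m}H_e(\bar{\mathbf m},\bar w_e)=\partial F_e(\mathbf m^*)+O(a).$$
Together with $\|\mathbf m-\bar{\mathbf m}\|\le a+\delta$, this proves Eq. (8). For Eq. (9), use $W_e^c(\mathbf m^*)-w_e^*=-Z_e(\mathbf m^*)(\bar w_e-w_e^*)^2$ and $W_e^c(\mathbf m)-W_e^c(\mathbf m^*)=O(\delta)$. □

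We now fix
$$S:=\frac1{1-\lambda_0^{1/3}},\qquad A:=\frac1{8KL^2S},\qquad\alpha:=\frac A{2L}.$$

**Lemma 12** (Chains of tangents). *Suppose $\|\mathbf z^2-\mathbf m^*\|\le\frac\alpha{2K}\lambda^2$ and $\mathbf z^r=T^{c_r}(\mathbf z^{r-1})$ for $3\le r\le p$. Suppose also that $\operatorname{err}(c_r)\le A\lambda^{q_r}$, where $q_r\ge1$ and*
$$\sum_{r=3}^p\lambda^{2q_r-r}\le S,\qquad\sum_{r=3}^p\lambda^{q_r-1}\le S.\tag{10}$$
*Then $\|\mathbf z^r-\mathbf m^*\|\le\alpha\lambda^r$ for $2\le r\le p$.*

*Proof.* We use induction on $r$, and the case $r=2$ holds by assumption. Write $\mathbf z^h-\mathbf m^*=\mathbf J(\mathbf z^{h-1}-\mathbf m^*)+\boldsymbol\xi^h$. For $3\le h\le r$, Eq. (8), the induction hypothesis, and $\alpha\le A$ give
$$\|\boldsymbol\xi^h\|\le LA^2\lambda^h\big(\lambda^{2q_h-h}+\lambda^{q_h-1}\big).$$
Unrolling the recursion yields
$$\|\mathbf z^r-\mathbf m^*\|\le K\lambda^{r-2}\|\mathbf z^2-\mathbf m^*\|+\sum_{h=3}^rK\lambda^{r-h}\|\boldsymbol\xi^h\|\le\Big(\frac\alpha2+2KLSA^2\Big)\lambda^r=\alpha\lambda^r.\qquad\square$$

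### Centers

**The first center.** Let $\tilde{\mathbf m}$ be the result of $R\ge2$ rounds of unnormalized BP from $\mathbf 1$, and let $\nu_e$ be the mean of $\tilde{\mathbf m}_e$. The updates are multilinear, so
$$\mathbf m_e^{(R)}=\frac{\tilde{\mathbf m}_e}{\nu_e},\qquad\frac1{Z_e(\mathbf m^{(R)})}=\frac{\prod_{f\in\mathrm{In}(e)}\nu_f}{Z_e(\tilde{\mathbf m})}.\tag{11}$$
By stability and Eq. (7), these values are bounded and form a center of error $O(\lambda_0^{R-2}\lambda^2)$, with constants independent of $R$. Fix a bounded $R$ for which this error is at most $\frac\alpha{4K}\lambda^2$.

Let $B:=\exp(K+K\Delta d^R)$. By Eq. (7), each denominator $\xi$ on the right sides of Eq. (11) lies in $[B^{-\lambda},B^\lambda]$, so $|1-\xi|\le B\lambda$. Define a polynomial $g$ by
$$1-\xi g(\xi)=(1-\xi)^2(1-\xi/B)^{R'}.$$
Replacing $1/\xi$ by $g(\xi)$ in Eq. (11) causes a relative error of at most $B^2(1-B^{-2})^{R'}\lambda^2$. For a suitable bounded $R'$, the resulting center $c^{[2]}=(\mathbf m^{[2]},\mathbf w^{[2]})$ thus satisfies
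$$\operatorname{err}(c^{[2]})\le\frac\alpha{2K}\lambda^2.\tag{12}$$
Neither $R$ nor $R'$ depends on $\lambda$ or on the MRF.

**Further centers.** For $r\ge3$, let $q(r):=\lceil2r/3\rceil$, so that $2\le q(r)<r$. Define $c^{[r]}=(\mathbf m^{[r]},\mathbf w^{[r]})$ by
$$\mathbf m^{[r]}:=T^{c}(\mathbf m^{[r-1]}),\qquad\mathbf w^{[r]}:=W^{c}(\mathbf m^{[r]}),\qquad\text{where }c=c^{[q(r)]}.\tag{13}$$

**Lemma 13** (Accuracy of centers). *For all $r\ge2$, we have $\operatorname{err}(c^{[r]})\le A\lambda^r$.*

*Proof.* We use induction, starting from Eq. (12). For $h\ge3$, both $2q(h)-h$ and $q(h)-1$ are at least $h/3$, so Eq. (10) holds. Lemma 12, applied to $\mathbf m^{[2]},\dots,\mathbf m^{[r]}$, gives $\|\mathbf m^{[r]}-\mathbf m^*\|\le\alpha\lambda^r$. Equation (9) then gives $\|\mathbf w^{[r]}-\mathbf w^*\|\le L(A^2+\alpha)\lambda^r\le A\lambda^r$. □

### From polynomials to linear equations

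A *diagram* is an acyclic directed graph whose vertices are owned by nodes of the MRF. Each arc joins vertices with equal or adjacent owners. Its weight is a polynomial in the data of the owner of its head.

A *gadget at $s$* for a vector is a diagram with one entry vertex and one exit vertex per component, all owned by $s$. The entry has no incoming arcs and the exits have no outgoing arcs. Each component must equal the sum, over all paths from the entry to its exit, of the product of the arc weights. The *load* of a family of gadgets is the largest number of vertices that one node owns in the whole family.

Gadgets in series multiply, and gadgets in parallel add. We make all connections through new vertices owned by $s$, and we ignore unused exits. This gives the following rule.

> **Composition rule.** Suppose a quantity is obtained by a bounded number of additions and multiplications from constants, the data of $s$, and components of vectors with gadgets at $s$ or at neighbors of $s$. Then it has a gadget at $s$ that consists of a bounded number of copies of those gadgets and a bounded number of new vertices owned by $s$.

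Applying this rule to all of Eq. (13) would lose an extra constant factor at every level. We avoid the loss by using that tangents are affine. For an item $e$ at $s$, write
$$T_e^c(\mathbf m)=\mathbf u_e+\sum_{f\in\mathrm{In}(e)}\mathbf U_{ef}\mathbf m_f.\tag{14}$$
The composition rule gives gadgets at $s$ for the entries of $\mathbf u_e$ and $\mathbf U_{ef}$, using only gadgets for $\bar w_e$ and for $\bar{\mathbf m}_f$ with $f\in\mathrm{In}(e)$.

**Lemma 14** (Size of centers). *The quantities $\mathbf m_e^{[r]}$ and $w_e^{[r]}$ have gadgets, each at the node of its item $e$, with total load $O(d^r)$.*

*Proof.* Let $\Lambda_r$ and $\Lambda'_r$ be the loads of the families that we construct for $\mathbf m^{[r]}$ and $\mathbf w^{[r]}$. A bounded number of applications of the composition rule gives bounded $\Lambda_2$ and $\Lambda_2'$.

For $r\ge3$, we build the gadget for $\mathbf m_e^{[r]}$ from Eq. (14), with a new entry and new exits:

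1. For each $f\in\mathrm{In}(e)$, connect the entry to *one* copy of the gadget for $\mathbf m_f^{[r-1]}$.
2. Connect exit $j$ of that copy to the new exit $i$ through a gadget for $U_{ef}(i,j)$.
3. Connect the entry to the new exit $i$ through a gadget for $u_e(i)$.

For $w_e^{[r]}$ we use the composition rule.

A directed edge $f$ belongs to $\mathrm{In}(e)$ for at most $d$ directed edges $e$. Step 1 thus copies each gadget at most $d$ times in total. Every other use copies a gadget a bounded number of times in total. So for some bounded $C_1\ge1$,
$$\Lambda_r\le d\Lambda_{r-1}+C_1\big(\Lambda_{q(r)}+\Lambda'_{q(r)}+1\big),\qquad\Lambda'_r\le C_1\big(\Lambda_r+\Lambda'_{q(r)}+1\big).$$

Let $\Gamma_r\ge1$ be the least number such that $\Lambda_h\le\Gamma_rd^h$ and $\Lambda'_h\le C_1\Gamma_rd^h$ for all $2\le h\le r$. Then
$$\Lambda_{q(r)}+\Lambda'_{q(r)}+1\le3C_1\Gamma_{r-1}\,d^{r}\,d^{1-r/3}.$$
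Substituting into both recurrences gives $\Gamma_r\le(1+6C_1^2d^{1-r/3})\Gamma_{r-1}$. Since $d\ge2$, the product of these factors converges, and $\Gamma_r$ is bounded. □

### Theorem 5: The linear system

*Proof of Theorem 5.* For $2\le r\le p$, put $q_r:=\lceil(p+r)/4\rceil+1$ and $c_r:=c^{[q_r]}$. Define
$$\mathbf z^2:=\mathbf m^{[2]},\qquad\mathbf z^r:=T^{c_r}(\mathbf z^{r-1})\quad(3\le r\le p),\qquad\mathbf y_s^{\rm Lin}:=T_s^{c_p}(\mathbf z^p).\tag{15}$$

(i) *Accuracy.* We have $2q_r-r\ge(p-r)/2$ and $q_r-1\ge r/2$, so Eq. (10) holds. Equation (12) and Lemmas 12 and 13 give $\|\mathbf z^p-\mathbf m^*\|\le\alpha\lambda^p$ and $\operatorname{err}(c_p)\le A\lambda^{p/2}$. Since $\mathbf y_s^{\rm BP}=F_s(\mathbf m^*)$, Lemma 11 yields
$$\|\mathbf y_s^{\rm Lin}-\mathbf y_s^{\rm BP}\|\le L(\alpha+A^2+A\alpha)\lambda^p\le\lambda^p.$$
The difference of two beliefs changes by at most $2\lambda^p$, which proves the claim about labels.

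(ii) *Linearity.* Give each node one source vertex. Create one vertex for each component of each $\mathbf z_e^r$ and $\mathbf y_s^{\rm Lin}$, owned by the node of its item. For each directed edge $e$ at $s$, connect the source of $s$ to the components of $\mathbf z_e^2$ through the gadget for $\mathbf m_e^{[2]}$.

For $r\ge3$, take Eq. (14) with center $c_r$. Connect $z_f^{r-1}(j)$ to $z_e^r(i)$ through a gadget for $U_{ef}(i,j)$, and connect the source of $s$ to $z_e^r(i)$ through a gadget for $u_e(i)$. Connect the outputs to $\mathbf z^p$ in the same way. Notice that the vertices for $\mathbf z^{r-1}$ are shared and never copied.

Introduce one unknown per vertex of this diagram. Let $\mathbf b$ be 1 at the sources and 0 elsewhere. Let $\mathbf M$ contain the arc weights, with rows indexed by heads. This system is local, and $\mathbf M$ is nilpotent because the diagram is acyclic. Its solution $\sum_{h\ge0}\mathbf M^h\mathbf b$ sums the weights of all paths from the sources. By induction on $r$, it agrees with Eq. (15).

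(iii) *Width.* By Lemma 14 and the composition rule, the width is
$$O\Big(\sum_{r=2}^pd^{q_r}\Big)=O\Big(d^{p/2}\sum_{h\ge0}d^{-h/4}\Big)=O(d^{p/2}).\qquad\square$$

### Corollary 6 and Proposition 7

*Proof of Corollary 6.* At $\epsilon=0$ we have $F\equiv\mathbf 1$, and $\mathbf m^*\to\mathbf 1$ as $\epsilon\to0$. By the implicit function theorem, $\mathbf m^*$ and $\mathbf y^{\rm BP}$ are analytic in $\epsilon$ near 0. Each of the finitely many differences $y_s^{\rm BP}(i)-y_s^{\rm BP}(j)$ is therefore either identically zero or vanishes to a finite order at 0.

Choose $p\ge2$ larger than all these finite orders. Lemma 3(i) and Theorem 5 give a system with error $O(\epsilon^p)$. For small $\epsilon$, it preserves the sign of every nonzero difference. □

*Proof of Proposition 7.* Consider the linear equations
$$\mathbf h_{st}=\mathbf c_{st}+\mathbf A_{st}(\mathbf v_s-\mathbf h_{ts}),\qquad\mathbf v_s=\sum_{u\in N(s)}\mathbf h_{us}.\tag{16}$$
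Each $\mathbf A_{st}$ maps into the vectors of mean zero and, by Eq. (6), contracts $\operatorname{osc}$ by the factor $\epsilon$. Hence $\mathbf I-\mathbf A_{us}\mathbf A_{su}$ is invertible. Solving the two equations of an edge for $\mathbf h_{us}$ gives the summand in Eq. (5), so Eqs. (5) and (16) are equivalent. After substituting for $\mathbf v$, Eq. (16) is the fixed-point equation of a $\lambda$-contraction on mean-zero messages, in the norm $\max_e\operatorname{osc}(\mathbf h_e)$. Its solution is therefore unique.

We next bound the error of the tangents. Let $\pi_i(j)\propto\psi_{st}(j,i)x_s(j)\exp(\eta(j))$. Up to a shift independent of $i$, the first and second derivatives of entry $i$ of $\phi_{st}$ in direction $\boldsymbol\xi$ are $\mathbb E_{\pi_i}\boldsymbol\xi$ and $\operatorname{Var}_{\pi_i}\boldsymbol\xi$. Equation (6) thus implies $|\mathbb E_{\pi_i}\mathbf f-\mathbb E_{\pi_{i'}}\mathbf f|\le\epsilon\operatorname{osc}(\mathbf f)$ for every $\mathbf f$. Taking $\mathbf f=(\boldsymbol\xi-\mathbb E_{\pi_{i'}}\boldsymbol\xi)^2$ gives
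$$\operatorname{Var}_{\pi_i}\boldsymbol\xi\le\mathbb E_{\pi_i}\mathbf f\le\operatorname{Var}_{\pi_{i'}}\boldsymbol\xi+\epsilon\operatorname{osc}(\boldsymbol\xi)^2.$$
At displacement $\boldsymbol\xi$, the tangent therefore has error at most $\frac\epsilon2\operatorname{osc}(\boldsymbol\xi)^2$, measured by $\operatorname{osc}$.

For $\epsilon\le1/2$ we have $\operatorname{osc}(\ln\mathbf m_e^*)\le\ln\frac{1+\epsilon}{1-\epsilon}\le2.2\epsilon$. By contraction, the displacement from $\bar{\boldsymbol\eta}_{st}$ to its value at $\mathbf m^*$ has oscillation at most $2.2\lambda^{r+1}$. The logarithms of $\mathbf m^*$, shifted to mean zero, thus satisfy Eq. (16) up to a residual of oscillation at most $2.42\,\epsilon\lambda^{2r+2}$. Their distance from its solution is at most this residual divided by $1-\lambda$. Summing over at most $\Delta\le3d/2$ neighbors gives the bound $3.63\,\lambda^{2r+3}/(1-\lambda)$. □

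## C Derivation of the lower bounds

**Lemma 15** (Dimension). *In a read-$D$ system, vary the priors of $h$ nodes and keep all other data fixed. Then all solutions, for the priors at which the system is nonsingular, lie in one affine subspace of dimension at most $hD$.*

*Proof.* All but at most $hD$ equations stay fixed. The fixed equations are linearly independent, since they are rows of a nonsingular square system. Their solution set is the required subspace. □

From now on, binary nodes have classes $\sigma=\pm1$, and the *bias* of a vector $\mathbf y$ is $y(+1)-y(-1)$. Edges between binary nodes carry the potential $1+\epsilon\sigma\sigma'$. Priors are uniform unless stated otherwise. Put $Q:=d^\ell$.

### Two classes

*Proof of Theorem 8(a).* Take two groups of $Q$ *input* nodes. Make each input the root of a complete $d$-ary tree of depth $\ell$. For each pair $(a,b)$ with $a$ in the first group and $b$ in the second, identify a leaf of $a$'s tree with a leaf of $b$'s tree, using each leaf once. Call the resulting node $o_{ab}$, and give it a prior of bias $\mu=1/2$. The unique shortest path from $a$ to $b$ has length $2\ell$, and $o_{ab}$ is the only identified leaf on it.

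Let $\boldsymbol\beta(X)\in\mathbb R^{Q^2}$ list the biases of BP's beliefs at the identified leaves, when the inputs in $X$ have prior bias 1 and the others have prior bias 0. With $\mathbf e_{ab}$ the unit vector for $o_{ab}$, we claim that
$$\boldsymbol\beta(\{a,b\})-\boldsymbol\beta(\{a\})-\boldsymbol\beta(\{b\})+\boldsymbol\beta(\emptyset)=-\tfrac34\epsilon^{2\ell}\mathbf e_{ab}+O(\epsilon^{2\ell+1}).\tag{17}$$

By Lemma 3(i), we may stop BP after $2\ell+1$ rounds. The belief at a node is then the exact root marginal of its computation tree, the tree of non-backtracking walks of length at most $2\ell+1$ (Weiss 2000). Give each edge of this tree its own variable in place of $\epsilon$, and expand the root bias in a power series.

Consider a monomial whose variables form the edge set $E$. Its coefficient is unchanged when all other variables are set to zero, and the root marginal then depends only on the root's component in $E$. So the coefficient vanishes unless $E$ forms a subtree containing the root, and it depends only on the priors in that subtree. It cancels on the left of Eq. (17) unless the subtree contains a copy of $a$ and a copy of $b$.

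For degree at most $2\ell$, only one monomial remains. The root must be $o_{ab}$, and the monomial is the product along the copy of the shortest path from $a$ to $b$. On that path, the root receives messages $1+u\sigma$ and $1+v\sigma$. Here $u$ is the product of the variables between $a$ and the root if $a\in X$, and is zero otherwise; $v$ is defined likewise for $b$. The root bias is
$$\frac{\mu+u+v+\mu uv}{1+\mu u+\mu v+uv}.$$
Its coefficient of $uv$ is $-2\mu(1-\mu^2)=-3/4$, which proves Eq. (17).

A system with error $O(\epsilon^{2\ell+1})$ also satisfies Eq. (17). For small $\epsilon$, its $Q^2$ mixed differences are then linearly independent. By Lemma 15, they lie in a space of dimension at most $2QD$. Hence $D\ge Q/2$. □

### Fixed potentials

A *parity node* has four classes $(\tau,\tau')\in\{\pm1\}^2$ and three binary neighbors $a,b,o$. Its edges carry the potentials
$$1+\epsilon\tau\sigma_a,\qquad1+\epsilon\tau'\sigma_b,\qquad1+\epsilon\tau\tau'\sigma_o.$$
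If it receives $1+u\tau$ from $a$ and $1+v\tau'$ from $b$, then it sends $1+\epsilon uv\sigma_o$ to $o$. If in addition the message from $o$ is uniform, then its messages to $a$ and $b$ are uniform. Both facts follow by summing over $\tau$ and $\tau'$.

A *pairing layer of depth $h$* takes two groups of $d^h$ binary nodes and attaches a complete $d$-ary tree of depth $h$ to each of these nodes. For every pair from the two groups, it joins an unused leaf of each of the two trees to a new parity node. The third neighbor of that parity node is a new *output* node. Outputs may serve as roots in a further layer, and all degrees remain at most $\Delta$.

Suppose that only the original inputs have nonuniform priors, and orient all edges away from them. By induction on the rounds, every message against this orientation stays uniform. So BP converges in finitely many rounds. Each tree edge multiplies the bias by $\epsilon$. Two roots whose beliefs have biases $\mu$ and $\mu'$ therefore give their output a bias of exactly
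$$\epsilon^{2h+3}\mu\mu'.\tag{18}$$

*Proof of Theorem 8(b).* Use one layer of depth $\ell$, with input biases $\theta\in\{\pm1\}^{2Q}$. The vector of output biases is $\kappa\boldsymbol\chi(\theta)$, where $\kappa=\epsilon^{2\ell+3}$ and $\chi_{ab}(\theta)=\theta_a\theta_b$.

For uniformly random $\theta$, the vector $\boldsymbol\chi$ has mean zero and identity covariance. The expected squared Euclidean distance from $\kappa\boldsymbol\chi$ to any affine subspace of dimension at most $2QD$ is thus at least $\kappa^2(Q^2-2QD)$. By Lemma 15, the biases computed by the system lie in such a subspace, and each is within $\kappa/2$ of its target. Hence $Q^2-2QD\le Q^2/4$, which gives $D\ge3Q/8$. □

*Proof of Theorem 8(c).* Take four groups of $Q$ inputs, with biases $\theta\in\{\pm1\}^{4Q}$. Pair the first two groups and the last two groups by layers of depth $\ell$. Pair the two resulting groups of $Q^2$ outputs by a layer of depth $2\ell$. By Eq. (18), the $Q^4$ final outputs have biases $\epsilon^{8\ell+9}\theta_a\theta_b\theta_{a'}\theta_{b'}$, so their margins are $\epsilon^{8\ell+9}$.

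Their labels form a sign matrix with $2^{4Q}$ rows, indexed by $\theta$, and $Q^4$ orthogonal columns. Its spectral norm is $2^{2Q}$. Forster (2002) proved that every real matrix whose entries have the signs of $\mathbf S\in\{\pm1\}^{n_1\times n_2}$ has rank at least $\sqrt{n_1n_2}/\|\mathbf S\|_2$. The matrix of biases computed by the system therefore has rank at least $Q^2$.

By Lemma 15, its rank is at most $4QD+1$. Since $Q\ge2$, we get $D\ge(Q^2-1)/(4Q)\ge Q/8$. □

Scaling all input biases by $\epsilon$ leaves this sign matrix unchanged. Thus no bounded width gives all of BP's unique labels on all graphs, even when both priors and potentials tend to uniform.

### Proposition 10: The threshold

*Proof of Proposition 10.* Take the complete graph on $\Delta+1$ binary nodes, all with prior bias $\mu\in(-1,1)$. In each round all messages have the same form $1+u\sigma$, and BP iterates
$$f_\mu(u)=\epsilon\tanh(\operatorname{artanh}\mu+d\operatorname{artanh}u)$$
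from $u=0$. Since $f_0'(0)=d\epsilon>1$ and $f_0<\epsilon$, the map $f_0$ has a least positive fixed point $u_*$.

For $\mu>0$, the map $f_\mu$ is increasing and satisfies $f_\mu(u)>u$ on $[0,u_*]$. So the iterates converge to a value above $u_*$, and the beliefs have bias above $u_*$. By symmetry, their bias is below $-u_*$ for $\mu<0$.

BP also converges for $\mu=0$, so the system must be nonsingular there. Its solution is then continuous at $\mu=0$. Letting $\mu\to0$ from both sides shows that the supremum of its error is at least $u_*/2$. Any positive $\delta_0<u_*/2$ proves the claim. □

## D An illustrating example

**Example 16** (Labels in the weak limit). Consider the four-node tree formed by a parity node and its neighbors $a,b,o$. Give $a$ and $b$ priors of bias $\epsilon$, and give $o$ a prior of bias $-\epsilon^6$. The message to $o$ is $1+\epsilon^5\sigma_o$. Its belief has bias $(\epsilon^5-\epsilon^6)/(1-\epsilon^{11})>0$, so BP assigns the label $+1$.

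The system in Theorem 4 of (Gatterbauer 2017) has no constant bias term here, because all potentials have constant row and column sums. It reads
$$\hat{\mathbf y}=\hat{\mathbf x}+(\mathbf P-\mathbf P^2)\hat{\mathbf y},$$
where hats denote deviations from uniform and $\mathbf P=O(\epsilon)$ is the transposed block matrix of recentered residual potentials. The matrix $\mathbf P$ preserves each of the three planes spanned by $\{\sigma_a,\tau\}$, $\{\sigma_b,\tau'\}$, and $\{\sigma_o,\tau\tau'\}$. So $\hat{\mathbf y}_o$ depends only on the prior of $o$, and its bias is $-\epsilon^6(1+O(\epsilon))$. That system assigns the label $-1$ for all small $\epsilon$, although the hypotheses of that theorem hold.

The same tree shows why priors have to enter the matrix in Theorem 5. Make the prior of $o$ uniform, and give $a$ and $b$ the biases $\epsilon\theta_a$ and $\epsilon\theta_b$, with $\theta_a,\theta_b=\pm1$. BP labels $o$ with $\theta_a\theta_b$. A local system with priors only in $\mathbf b$ computes a bias of the form $f(\theta_a)+g(\theta_b)$, whatever its width. By the classical argument for exclusive-or (Minsky and Papert 1969), such a sum cannot have the sign of $\theta_a\theta_b$ in all four cases.
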